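\documentclass[abstract,fontsize=10pt,DIV=13]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fin}{\hfill$\bullet$}

\title{Stability of Extremum Seeking with Double Integrators \\ from a Single Gronwall Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semi-global stability theorems of Suttner, Ebenbauer, and Dashkovskiy for 1) classical extremum seeking with a dynamic plant, and 2) source seeking with a planar point mass. One application of Gronwall's inequality, on a single time window, replaces the averaging, practical stability, and singular perturbation theorems behind the original proofs. No assumption is added, and the two small parameters of the classical scheme may be chosen independently. The source seeking theorem is proved as stated. The theorem on the classical scheme needs a correction: the plant state must be measured from its moving steady state. We prove the corrected theorem and deduce the printed version in every case in which it is true.
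\end{abstract}

\section{Introduction}
An extremum seeking controller optimizes a measured output by probing the system with a dither signal. For the classical scheme, local stability was proved in \cite{Krstic2000} and semi-global practical stability in \cite{Tan2006}. Both results concern small dither amplitudes. Larger amplitudes can carry the system past local extrema \cite{Tan2009}, an effect that has been attributed to a smoothing of the objective function \cite{Wildhagen2018}.

Suttner, Ebenbauer, and Dashkovskiy \cite{SED} make this explanation precise for two schemes. In both, averaging leads to a damped double integrator driven by the gradient of a smoothed objective. Their two main theorems pass from global asymptotic stability of this double integrator to semi-global practical stability of the closed loop. The proofs combine four general results: a theorem on cascades, an averaging theorem on finite time intervals \cite{Teel2000}, the practical stability theorem of Moreau and Aeyels \cite{Moreau2000}, and, for the classical scheme, the singular perturbation result \cite[Lemma~1]{Tan2006}. Recent work on static objectives uses similar tools. Williams \cite{Williams2026} combines averaging with \cite{Moreau2000} and then converts the conclusion into a $\mathcal{KL}$ estimate, while \cite{McNamee2025} combines averaging with a Lyapunov argument.

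The work closest to ours is that of Teel, Moreau, and Ne\v{s}i\'c \cite{Teel2003}. It shows, in a much more general framework, that stability estimates survive fast oscillations, slow parameter drift, and singular perturbations up to a small offset. This principle is not new here, and neither are the devices we use. Comparing solutions on windows of fixed length is the idea behind \cite{Moreau2000} and behind asymptotic pseudotrajectories \cite{Benaim1999}. Cutting an oscillatory integral into periods is standard in averaging \cite{Sanders2007}, and perturbations that are small in the mean appear in \cite{Krasovskii1963}. The control laws, the two gradient identities, and the change of variables for the point mass are taken from \cite{SED}; we verify the computations that we need.

In this paper, we reduce both theorems to one elementary lemma. To estimate a solution at a given time, the lemma looks back over one window and applies Gronwall's inequality. This gives the $\mathcal{KL}$ estimate directly, with no Lyapunov function, no induction over windows, and no separate treatment of stability, boundedness, and attractivity. For the point mass, we use the lemma once. For the classical scheme, we use it first for the plant and then for the controller. This order removes the stability analysis of a reduced system, the singular perturbation theorem, and the nested choice of parameters.

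One correction is necessary. As printed, \cite[Theorem~1]{SED} places the plant state near a constant. Since the dither amplitude is fixed, the plant state generally keeps oscillating; Section~\ref{sec:example} gives a counterexample. Our Theorem~\ref{thm:1} uses the deviation of the plant from its current steady state, which is the usual fast variable in singular perturbation theory. Proposition~\ref{prop:1} settles the printed version. Our Theorem~\ref{thm:2} is \cite[Theorem~2]{SED} without change.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm. A continuous function $\beta\colon[0,\infty)^2\to[0,\infty)$ belongs to $\mathcal{KL}$ if it increases strictly from zero in its first argument and is non-increasing with limit zero in its second. We use the stability notions of \cite{SED}.

\begin{definition}\label{def:1}
A system with state $w$ and parameters $\epsilon,\delta>0$ is \emph{semi-globally practically uniformly asymptotically stable} (SGPUAS) w.r.t.\ $w^\ast$ if some $\beta\in\mathcal{KL}$ has the following property. Given $r,\sigma>0$, there are positive thresholds $\delta_0$ and $\epsilon_0(\delta)$ such that, for $\delta<\delta_0$, $\epsilon<\epsilon_0(\delta)$, and $t_0\in\mathbb{R}$, each solution with $|w(t_0)-w^\ast|\le r$ exists for all $t\ge t_0$ and obeys
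\begin{equation}\label{eq:KL}
|w(t)-w^\ast| \ \le \ \beta(|w(t_0)-w^\ast|,t-t_0)+\sigma .
\end{equation}
An autonomous system is \emph{globally asymptotically stable} (GAS) w.r.t.\ $w^\ast$, with \emph{bound} $\beta\in\mathcal{KL}$, if all its solutions obey \eqref{eq:KL} with $\sigma=0$. \fin
\end{definition}

\begin{remark}[Bounded solutions suffice]\label{rem:bounded}
Given $r,\sigma,\beta$, fix $R>r+\beta(r,0)+\sigma$. It is enough to prove \eqref{eq:KL} on intervals $[t_0,t_1]$ on which $|w-w^\ast|\le R$. Indeed, a solution starting within distance $r$ of $w^\ast$ can then never reach distance $R$, because \eqref{eq:KL} would fail at the first such time. Hence it exists, and obeys \eqref{eq:KL}, for all $t\ge t_0$. \fin
\end{remark}

\begin{remark}[A filter preserves GAS]\label{rem:filter}
Let $\dot v=H(v)$ be GAS w.r.t.\ $v^\ast$ with bound $\beta$, and append $\dot\eta=\omega(z(v)-\eta)$ with $z$ smooth and $\omega>0$. The enlarged system is GAS w.r.t.\ $(v^\ast,z(v^\ast))$. To see this, let $\gamma(r,t)$ be the maximum of $|z(v)-z(v^\ast)|$ over $|v-v^\ast|\le\beta(r,t)$. If the initial distance is $r$, then variation of constants, with the integral split at $t/2$, gives
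\[
|\eta(t)-z(v^\ast)| \ \le \ \mathrm{e}^{-\omega t}r+\mathrm{e}^{-\omega t/2}\gamma(r,0)+\gamma(r,t/2).
\]
Adding $\beta(r,t)$ to the right-hand side yields a bound in $\mathcal{KL}$. \fin
\end{remark}

The following lemma allows a fast oscillation, a slowly drifting parameter $\theta$, and a perturbation $p$ that is small in the mean. If $F$ does not depend on $\theta$, we apply it with $\theta\equiv0$. If $F$ does not depend on $s$, the condition on $\delta$ can be ignored.

\begin{lemma}\label{lem:1}
Let $F\colon\mathbb{R}^d\times\mathbb{R}\times\mathbb{R}\to\mathbb{R}^d$ be smooth and $T$-periodic in its last argument, with mean $\bar F(w,\theta):=\frac1T\int_0^TF(w,\theta,s)\,\dd s$. Suppose that the systems $\dot w=\bar F(w,\theta)$ with constant $\theta$ are GAS w.r.t.\ $w^\ast$ with a common bound $\beta$. Then, given $R,\sigma>0$, every sufficiently small $\mu>0$ has the following property. Let $w,\theta$ be $C^1$ functions on an interval $[t_0,t_1]$ such that $|w-w^\ast|\le R$, $|\theta|\le R$, and
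\begin{equation}\label{eq:hyp}
\dot w=F(w,\theta,t/\delta)+p(t),\qquad 0<\delta\le\mu,\qquad \int_I\big(|p|+|\dot\theta|\big)\,\dd t\le\mu
\end{equation}
for all subintervals $I$ of length at most $1$. Then \eqref{eq:KL} holds on $[t_0,t_1]$. \fin
\end{lemma}

\begin{proof}
Assume $w^\ast=0$. Choose an integer $N\ge1$ with $\beta(R,N)\le\sigma/2$. Let $L$ be both a bound and a Lipschitz constant for $F$, and hence for $\bar F$, on the set $|w|\le\beta(R,0)$, $|\theta|\le R$. Note that $R\le\beta(R,0)$.

The hypotheses pass to shorter intervals, so it suffices to prove \eqref{eq:KL} at $t=t_1$. Look back to the time $b:=\max\{t_0,t_1-N\}$, put $\theta_b:=\theta(b)$, and let $\bar w$ solve $\dot{\bar w}=\bar F(\bar w,\theta_b)$ with $\bar w(b)=w(b)$. Then $|\bar w|\le\beta(R,0)$ on $[b,t_1]$. Since $b=t_0$ or $t_1-b=N$, we have
\begin{equation}\label{eq:back}
|\bar w(t_1)| \ \le \ \beta(|w(b)|,t_1-b) \ \le \ \beta(|w(t_0)|,t_1-t_0)+\sigma/2 .
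\end{equation}
For $t\in[b,t_1]$,
\[
w(t)-\bar w(t)=\int_b^t\big[F(w,\theta,\tfrac s\delta)-F(\bar w,\theta_b,\tfrac s\delta)+p\big]\,\dd s+\int_b^t\big[F(\bar w,\theta_b,\tfrac s\delta)-\bar F(\bar w,\theta_b)\big]\,\dd s .
\]
By \eqref{eq:hyp}, both $|\theta-\theta_b|$ and $\int_b^t|p|$ are at most $N\mu$. So the first integral has norm at most $L\int_b^t|w-\bar w|+(LN+1)N\mu$.

Cut the second integral into periods of length $\delta T$ and one shorter piece. The shorter piece contributes at most $2L\delta T$. On a full period, freezing $\bar w$ at its initial value makes the integral zero. Since $|\dot{\bar w}|\le L$, this changes the integrand by at most $2L^2\delta T$. So the second integral has norm at most $(LN+1)\,2LT\mu$.

Gronwall's inequality now gives
\[
|w(t_1)-\bar w(t_1)| \ \le \ (LN+1)(N+2LT)\,\mathrm{e}^{LN}\mu .
\]
For small $\mu$ this is at most $\sigma/2$, and \eqref{eq:back} completes the proof.
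\end{proof}

\section{The classical extremum seeking scheme}
This section treats the scheme of \cite{Krstic2000} with a fixed dither amplitude $a>0$.

\subsection{Problem statement and control law}
The plant is $\dot x=f(x,u)$, $y=h(x)$, with $x\in\mathbb{R}^n$ and scalar $u,y$. It operates under a feedback $u=\alpha(x,\theta)$ with a scalar parameter $\theta$. The maps $f,h,\alpha$ are smooth. The two assumptions are those of \cite{Tan2009,SED}.

\begin{assumption}\label{ass:1}
For each constant $\theta$, the system $\dot x=f(x,\alpha(x,\theta))$ has exactly one equilibrium $l(\theta)$, and $l$ is smooth. \fin
\end{assumption}

\begin{assumption}\label{ass:2}
These systems are GAS w.r.t.\ $l(\theta)$ with a bound $\beta_1$ that does not depend on $\theta$. \fin
\end{assumption}

Fix positive constants $K',\omega_L',\omega_H'$. With plant time $t$ and controller time $\tau=\epsilon\delta t$, the closed loop is
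\begin{subequations}\label{eq:loop}
\begin{gather}
\frac{\dd x}{\dd t}=f(x,\alpha(x,\theta)),\qquad \theta:=\hat\theta+a\sin\tfrac\tau\delta, \label{eq:plant}\\
\frac{\dd\hat\theta}{\dd\tau}=K'\xi,\qquad
\frac{\dd\xi}{\dd\tau}=-\omega_L'\xi+\omega_L'(h(x)-\eta)\,a\sin\tfrac\tau\delta,\qquad
\frac{\dd\eta}{\dd\tau}=\omega_H'(h(x)-\eta). \label{eq:controller}
\end{gather}
\end{subequations}
Stability of \eqref{eq:loop} always refers to the time $\tau$.

\subsection{Analysis and theoretical results}
Let $\psi:=h\circ l$ be the steady-state output, and define the two local averages
\[
\bar\psi_a(\theta):=\frac{2}{\pi a^2}\int_{-a}^a\psi(\theta+\vartheta)\sqrt{a^2-\vartheta^2}\,\dd\vartheta,\qquad
\bar z_a(\theta):=\frac1{2\pi}\int_0^{2\pi}\psi(\theta+a\sin s)\,\dd s .
\]
Integrating by parts and substituting $\vartheta=a\sin s$, we find
\begin{equation}\label{eq:grad1}
\frac1{2\pi}\int_0^{2\pi}\big(\psi(\theta+a\sin s)-\eta\big)\,a\sin s\,\dd s
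=\frac{a^2}{2\pi}\int_0^{2\pi}\psi'(\theta+a\sin s)\cos^2s\,\dd s
=\frac{a^2}2\,\bar\psi_a'(\theta).
\end{equation}
The associated double integrator is
\begin{equation}\label{eq:di1}
\ddot{\bar\theta}=-\omega_L'\dot{\bar\theta}+\tfrac12K'\omega_L'a^2\,\bar\psi_a'(\bar\theta).
\end{equation}

We describe the closed loop by the plant error and the controller state,
\[
e:=x-l(\theta),\qquad w:=(\hat\theta,\xi,\eta).
\]
Put $g(e,\theta):=f\big(e+l(\theta),\alpha(e+l(\theta),\theta)\big)$. Let $F(w,s)$ be the right-hand side of \eqref{eq:controller} with $\tau/\delta$ replaced by $s$ and $h(x)$ by $\psi(\hat\theta+a\sin s)$. Then \eqref{eq:loop} gives
\begin{subequations}
\begin{align}
\frac{\dd e}{\dd t}&=g(e,\theta)-l'(\theta)\frac{\dd\theta}{\dd t}, &
\frac{\dd\theta}{\dd t}&=\epsilon\,(\delta K'\xi+a\cos\epsilon t), \label{eq:fast}\\
\frac{\dd w}{\dd\tau}&=F(w,\tfrac\tau\delta)+p, &
p&:=\big(h(l(\theta)+e)-h(l(\theta))\big)\,\big(0,\ \omega_L'a\sin\tfrac\tau\delta,\ \omega_H'\big). \label{eq:slow}
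\end{align}
\end{subequations}
The equations for $e$ and $w$ both have the form \eqref{eq:hyp}, each in its own time.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let \eqref{eq:di1} be GAS w.r.t.\ $(\theta^\ast,0)$. Put $w^\ast:=(\theta^\ast,0,\bar z_a(\theta^\ast))$. Then \eqref{eq:loop}, in the variables $(e,w)$, is SGPUAS w.r.t.\ $(0,w^\ast)$. Moreover, $\epsilon_0$ can be chosen independently of $\delta$. \fin
\end{theorem}

\begin{proof}
By \eqref{eq:grad1}, the system $\dot w=\bar F(w)$ is \eqref{eq:di1}, with velocity $K'\xi$, followed by the filter $\dot\eta=\omega_H'(\bar z_a(\hat\theta)-\eta)$. By Remark~\ref{rem:filter}, it is GAS w.r.t.\ $w^\ast$ with some bound $\beta_2$. We prove \eqref{eq:KL} for $\beta:=\beta_1+\beta_2$.

Fix $R,\sigma>0$ and let $\epsilon,\delta\le1$. By Remark~\ref{rem:bounded}, we only need to consider a solution on an interval $[\tau_0,\tau_1]$ where $|e|\le R$ and $|w-w^\ast|\le R$. There, \eqref{eq:fast} and \eqref{eq:slow} give
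\begin{equation}\label{eq:C}
|\theta|\le C,\qquad \big(1+|l'(\theta)|\big)\Big|\frac{\dd\theta}{\dd t}\Big|\le C\epsilon,\qquad |p|\le C|e|,
\end{equation}
with a constant $C\ge\max\{1,R\}$ that depends only on $R$ and the fixed data. Let $\mu\le\sigma$ be provided by Lemma~\ref{lem:1} for the field $F$, the radius $R$, and the offset $\sigma/2$.

\emph{The plant.} Apply Lemma~\ref{lem:1} to \eqref{eq:fast} in the time $t$, with the field $g$, the radius $C$, and the offset $\mu/(2C)$. By Assumption~\ref{ass:2} and \eqref{eq:C}, its hypotheses hold for all small $\epsilon$, uniformly in $\delta\le1$. The elapsed plant time is at least $(\tau-\tau_0)/\epsilon$, so
\begin{equation}\label{eq:e}
|e(\tau)| \ \le \ \beta_1\big(|e(\tau_0)|,(\tau-\tau_0)/\epsilon\big)+\frac{\mu}{2C}.
\end{equation}

\emph{The controller.} By \eqref{eq:C}, \eqref{eq:e}, and the monotonicity of $\beta_1$, every interval $I\subset[\tau_0,\tau_1]$ of length at most $1$ satisfies
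\[
\int_I|p|\,\dd\tau \ \le \ C\int_0^1\beta_1(R,s/\epsilon)\,\dd s+\frac\mu2 .
\]
By dominated convergence, the right-hand side is at most $\mu$ for all small $\epsilon$. If also $\delta\le\mu$, then Lemma~\ref{lem:1} applies to \eqref{eq:slow} and gives
\[
|w(\tau)-w^\ast| \ \le \ \beta_2(|w(\tau_0)-w^\ast|,\tau-\tau_0)+\sigma/2 .
\]
Adding \eqref{eq:e} proves \eqref{eq:KL}, since $\epsilon\le1$ and $\mu/C\le\sigma$. None of the restrictions on $\epsilon$ involved $\delta$.
\end{proof}

The printed statement of \cite[Theorem~1]{SED} has $x-l(\theta^\ast)$ in place of $e$. The next result, derived from Theorem~\ref{thm:1} in the Appendix, says exactly when this replacement is valid.

\begin{proposition}\label{prop:1}
Under the hypotheses of Theorem~\ref{thm:1}, system \eqref{eq:loop}, in the variables $(x,w)$, is SGPUAS w.r.t.\ $(l(\theta^\ast),w^\ast)$ if and only if $l$ is constant on $[\theta^\ast-a,\theta^\ast+a]$. \fin
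\end{proposition}

\subsection{Example}\label{sec:example}
The need for the variable $e$ can also be seen directly. Take $\dot x=-x+\theta$ and $y=-x^2$. Both assumptions hold with $l(\theta)=\theta$. We have $\bar\psi_a(\theta)=-\theta^2-a^2/4$, so \eqref{eq:di1} is a damped harmonic oscillator and is GAS with $\theta^\ast=0$.

Start the closed loop at $(x,w)=(0,w^\ast)$ at time $0$. The printed statement, with $\sigma=a/4$, would give $|x|\le a/4$ and $|\hat\theta|\le a/4$ for all $t\ge0$, for some $\epsilon,\delta\le1$. Integrating $\dot x=-x+\hat\theta+a\sin\epsilon t$ over $[0,\pi/\epsilon]$ would then give
\[
\frac{2a}\epsilon \ \le \ \frac a4+\frac\pi\epsilon\cdot\frac a2,
\]
that is, $8\le\epsilon+2\pi$. This is false for $\epsilon\le1$.

\section{Source seeking with a planar point mass}
For the second scheme, one application of Lemma~\ref{lem:1} is enough.

\subsection{Problem statement and control law}
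A point $q\in\mathbb{R}^2$ moves according to $m\ddot q=-\kappa\dot q+f$, with $m,\kappa>0$, and measures a smooth signal $\psi(q)$. Let $M\subset\mathbb{R}^2$ be a compact smooth two-dimensional submanifold with connected boundary, area $A(M)$, and outward unit normal $\nu$. Let $u$ be a smooth, zero-mean, $T$-periodic curve with $\dot u\ne0$ that traverses $\partial M$ once per period. For constants $c,\omega_H>0$, the control law of \cite{SED} is
\[
f=\frac m{\epsilon^2}\,\ddot u(\tfrac t\epsilon)+(\psi(q)-\eta)\,B(\tfrac t\epsilon),\qquad
\dot\eta=\omega_H(\psi(q)-\eta),\qquad
B(s):=\frac{cT}{A(M)}\,|\dot u(s)|\,\nu(u(s)).
\]

\subsection{Analysis and theoretical results}
Let $U$ be the antiderivative of $u$ with mean zero, and put $\tilde q:=q-u(t/\epsilon)+\epsilon\frac\kappa mU(t/\epsilon)$. Differentiating twice gives
\begin{equation}\label{eq:mass}
m\ddot{\tilde q}=-\kappa\dot{\tilde q}+\tfrac{\kappa^2}m\,u(\tfrac t\epsilon)+(\psi(q)-\eta)\,B(\tfrac t\epsilon),\qquad
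\dot\eta=\omega_H(\psi(q)-\eta),
\end{equation}
where $q=\tilde q+u(t/\epsilon)-\epsilon\frac\kappa mU(t/\epsilon)$. Define
\[
\bar\psi_M(q):=\frac1{A(M)}\int_M\psi(q+\zeta)\,\dd\zeta,\qquad
\bar z_M(q):=\frac1T\int_0^T\psi(q+u(s))\,\dd s .
\]
With $\lambda$ denoting arc length, the divergence theorem gives
\begin{equation}\label{eq:grad2}
\frac1T\int_0^T\big(\psi(q+u(s))-\eta\big)B(s)\,\dd s
=\frac c{A(M)}\int_{\partial M}\big(\psi(q+\zeta)-\eta\big)\nu(\zeta)\,\dd\lambda(\zeta)
=c\,\nabla\bar\psi_M(q).
\end{equation}
The associated double integrator is
\begin{equation}\label{eq:di2}
m\ddot{\bar q}=-\kappa\dot{\bar q}+c\,\nabla\bar\psi_M(\bar q).
\end{equation}

\begin{theorem}\label{thm:2}
If \eqref{eq:di2} is GAS w.r.t.\ $(q^\ast,0)$, then \eqref{eq:mass}, with state $w=(\tilde q,\dot{\tilde q},\eta)$, is SGPUAS w.r.t.\ $w^\ast:=(q^\ast,0,\bar z_M(q^\ast))$. \fin
\end{theorem}

\begin{proof}
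Write \eqref{eq:mass} as $\dot w=F(w,t/\epsilon)+p$, where $F(w,s)$ is obtained by replacing $t/\epsilon$ with $s$ and $\psi(q)$ with $\psi(\tilde q+u(s))$. By \eqref{eq:grad2} and because $u$ has mean zero, $\dot w=\bar F(w)$ is \eqref{eq:di2} followed by the filter $\dot\eta=\omega_H(\bar z_M(\tilde q)-\eta)$. By Remark~\ref{rem:filter}, it is GAS w.r.t.\ $w^\ast$.

Fix $R,\sigma>0$ and take $\mu$ from Lemma~\ref{lem:1}. Since $u$ and $U$ are bounded and $\psi$ is smooth, there is a constant $C$ such that $|p|\le C\epsilon$ whenever $|w-w^\ast|\le R$ and $\epsilon\le1$. For $\epsilon\le\min\{1,\mu,\mu/C\}$, the lemma applies with $\delta=\epsilon$, and Remark~\ref{rem:bounded} finishes the proof.
\end{proof}

\section{Conclusions and outlook}
Both stability theorems follow from one comparison of solutions on one time window. The criteria for GAS of the double integrators in \cite[Propositions~1 and~2]{SED} were not used, and they can be combined with Theorems~\ref{thm:1} and~\ref{thm:2} as before. The threshold in Lemma~\ref{lem:1} is explicit but conservative, because of the factor $\mathrm{e}^{LN}$. It would be useful to know how far the mechanical structure of the averaged systems can improve it.

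\begin{thebibliography}{99}\small
\bibitem{Krstic2000} M.~Krsti\'c and H.-H.~Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.
\bibitem{Tan2006} Y.~Tan, D.~Ne\v{s}i\'c, and I.~Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42:889--903, 2006.
\bibitem{Tan2009} Y.~Tan, D.~Ne\v{s}i\'c, I.~Mareels, and A.~Astolfi. On global extremum seeking in the presence of local extrema. \emph{Automatica}, 45:245--251, 2009.
\bibitem{Wildhagen2018} S.~Wildhagen, S.~Michalowsky, J.~Feiling, and C.~Ebenbauer. Characterizing the learning dynamics in extremum seeking: The role of gradient averaging and non-convexity. In \emph{Proc.\ IEEE Conf.\ Decision and Control}, 2018.
\bibitem{SED} R.~Suttner, C.~Ebenbauer, and S.~Dashkovskiy. Extremum seeking with double integrators in the presence of local extrema. arXiv:2603.02823, 2026.
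\bibitem{Teel2000} A.~R.~Teel and D.~Ne\v{s}i\'c. Averaging with disturbances and closeness of solutions. \emph{Systems \& Control Letters}, 40:317--323, 2000.
\bibitem{Moreau2000} L.~Moreau and D.~Aeyels. Practical stability and stabilization. \emph{IEEE Trans.\ Automat.\ Control}, 45:1554--1558, 2000.
\bibitem{Williams2026} A.~Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.
\bibitem{McNamee2025} P.~McNamee, Z.~Nili Ahmadabadi, and M.~Krsti\'c. Extremum seeking (ES) is practically stable whenever model-based ES is stable. arXiv:2507.15713, 2025.
\bibitem{Teel2003} A.~R.~Teel, L.~Moreau, and D.~Ne\v{s}i\'c. A unified framework for input-to-state stability in systems with two time scales. \emph{IEEE Trans.\ Automat.\ Control}, 48:1526--1544, 2003.
\bibitem{Benaim1999} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.
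\bibitem{Sanders2007} J.~A.~Sanders, F.~Verhulst, and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, 2nd edition, 2007.
\bibitem{Krasovskii1963} N.~N.~Krasovskii. \emph{Stability of Motion}. Stanford University Press, 1963.
\end{thebibliography}

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:1}}
Suppose that $l$ is constant on $[\theta^\ast-a,\theta^\ast+a]$. Then
\[
\chi(r):=r+\max_{|\vartheta|\le a+r}|l(\theta^\ast+\vartheta)-l(\theta^\ast)|
\]
is continuous and strictly increasing, with $\chi(0)=0$. The distances $D:=|(e,w-w^\ast)|$ and $\tilde D:=|(x-l(\theta^\ast),w-w^\ast)|$ differ by at most $|l(\theta)-l(\theta^\ast)|$, and $|\theta-\theta^\ast|\le a+\min\{D,\tilde D\}$. Hence $D\le\chi(\tilde D)$ and $\tilde D\le\chi(D)$. Let $\beta$ be as in Theorem~\ref{thm:1}. Given $r,\sigma>0$, uniform continuity provides $\sigma'>0$ such that $\chi(s+\sigma')\le\chi(s)+\sigma$ for $0\le s\le\beta(\chi(r),0)$. Theorem~\ref{thm:1}, with radius $\chi(r)$ and offset $\sigma'$, gives
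\[
\tilde D(\tau) \ \le \ \chi\big(\beta(\chi(\tilde D(\tau_0)),\tau-\tau_0)\big)+\sigma
\]
for small $\epsilon,\delta$ whenever $\tilde D(\tau_0)\le r$. This is the required $\mathcal{KL}$ estimate.

Conversely, suppose that \eqref{eq:loop} is SGPUAS w.r.t.\ $(l(\theta^\ast),w^\ast)$. Start at this point at $\tau_0=0$, so that $D(0)=\tilde D(0)=0$. Given $\sigma>0$, choose $\delta$ and then $\epsilon$ small enough for both this property and Theorem~\ref{thm:1}. Then $D\le\sigma$ and $\tilde D\le\sigma$ for all $\tau\ge0$, and therefore
\[
|\hat\theta-\theta^\ast|\le\sigma,\qquad \big|l\big(\hat\theta+a\sin\tfrac\tau\delta\big)-l(\theta^\ast)\big|\le2\sigma .
\]
So every point of $[\theta^\ast-a,\theta^\ast+a]$ lies within $\sigma$ of a point at which $l$ differs from $l(\theta^\ast)$ by at most $2\sigma$. Letting $\sigma\to0$ and using the continuity of $l$ shows that $l$ is constant on this interval. \qed

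\end{document}
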